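# The Price of Local Optimization in Outcome Weighted Dose Finding

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome weighted learning estimates an individualized dose rule by minimizing a nonconvex criterion. Its convergence rate is proved for the global minimizer, but the difference of convex functions (DC) algorithm used to compute it can stop at any local minimizer. We determine how much accuracy this costs. We take binary rewards, uniformly randomized doses, and a mean reward that is concave and Lipschitz in the dose. The optimal rule is an $\alpha$-Hölder function of $d$ arbitrarily distributed covariates, and fitted doses are restricted to an interior range.

For every kernel and all nonrandom tuning parameters, the worst local minimizer has worst-case expected regret of order at least $n^{-1/\nu}$, where $\nu=\max\{5+d/(2\alpha),\,4+d/\alpha\}$. We construct a kernel for which all stationary points attain this rate up to logarithms. For the Gaussian kernel with penalty weight at least $n^{-10}$, we also analyze the rule that the algorithm returns from its recommended starting value. Its best worst-case rate is $n^{-1/(5+d/\alpha)}$ up to logarithms, which is slower than the published rate for the global minimizer whenever $\alpha>2d$.

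**Keywords:** DC Algorithm; Individualized Dose Rule; Local Minimizer; Lower Bound; Reproducing Kernel Hilbert Space

## 1 Introduction

Patients differ in the dose of a drug that serves them best, and an individualized dose rule (IDR) uses baseline covariates to account for this. Chen, Zeng and Kosorok (2016), henceforth CZK, extended outcome weighted learning (O-learning; Zhao et al., 2012) to trials with continuously randomized doses. They showed that the absolute and quadratic losses are inconsistent, and used a truncated absolute loss instead. With a Gaussian kernel and an optimal rule of smoothness $\alpha$ in $d$ covariates, their Theorem 2 gives the regret rate $n^{-1/(4+3d/\alpha)}$. That theorem concerns the global minimizer. The rule they compute comes from a DC algorithm (An and Tao, 1997), which solves the problem only locally.

The theory of globally optimized, smoothed value criteria has advanced since then (Kallus and Zhou, 2018; Krishnamurthy et al., 2020; Ai, Fang and Xie, 2024). With bandwidth $\phi$ and a class of dimension $D$, the usual bound balances a bias of order $\phi$ against a stochastic error of order $\{D/(n\phi)\}^{1/2}$. Taking $D\asymp\phi^{-d/\alpha}$ gives $n^{-1/(3+d/\alpha)}$ up to logarithms. For binary treatments, Wang (2026) obtains rates for minimizers of nonconvex O-learning criteria with Matérn and Gaussian kernels.

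A separate literature shows that local solutions of nonconvex estimation problems are often as accurate as global ones (Loh and Wainwright, 2015; Mei, Bai and Montanari, 2018). Qi et al. (2019) prove consistency of stationary solutions for nonsmooth parametric problems, while Wang, Díaz and Jiang (2026) show that spurious empirical minimizers can accumulate at population saddle points. These results do not cover O-learning, where the loss sharpens and the class of rules grows with $n$. The effect we study is closer to the spurious modes of a kernel density estimate (Mammen, Marron and Fisher, 1992).

In this paper, we ask how good a guarantee is possible for local solutions. We assume that the mean reward is concave in the dose. The population problem is then convex, so every spurious minimizer comes from sampling noise. For the model in Section 2, with nonrandom tuning, the rates up to logarithms are as follows.

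| Rule | Rate | Status |
|---|---|---|
| Global minimizer | $n^{-1/(3+d/\alpha)}$ | known upper bound |
| Worst local minimizer, best kernel, $\alpha\ge d/2$ | $n^{-1/(5+d/(2\alpha))}$ | sharp (Theorems 1 and 2) |
| Worst local minimizer, best kernel, $\alpha<d/2$ | $n^{-1/(4+d/\alpha)}$ | sharp (Theorems 1 and 2) |
| DC output, Gaussian kernel, penalty weight $\ge n^{-10}$ | $n^{-1/(5+d/\alpha)}$ | sharp (Theorem 3) |

Local optimization therefore costs a power of $n$ at every smoothness level. The Gaussian kernel loses a further power that a better kernel avoids.

The mechanism resembles the pinning of an elastic medium by impurities, and we borrow the heuristic of balancing stiffness against random force from Larkin and Ovchinnikov (1979). Dirr, Dondl and Scheutzow (2011) prove pinning through a comparison principle, and Fyodorov et al. (2018) bound the pinning force by counting equilibria in smooth Gaussian potentials. An arbitrary kernel has no comparison principle, and our noise is neither smooth nor Gaussian, so both directions need other arguments.

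Section 2 specifies the model and the criterion, and Section 3 describes the algorithm. Section 4 gives the results and the lemma behind the main lower bound. Section 5 discusses their scope. The remaining proofs are in the Appendix.

## 2 Method

### 2.1 Individualized Dose Rule

We observe $n$ independent copies of $(X,A,R)$. The covariate $X$ lies in $[0,1]^d$, the dose $A$ is uniform on $[0,1]$ and independent of $X$, and the reward $R$ lies in $\{0,1\}$. Write $Q(x,a)=E(R\mid X=x,A=a)$. Recommended doses lie in $\mathcal I=[1/4,3/4]$.

Fix $\alpha>0$, and put $r=\lceil\alpha\rceil-1$ and $\rho=d/\alpha$. Let $\Sigma_\alpha$ be the set of functions from $[0,1]^d$ to $\mathcal I$ whose partial derivatives of order at most $r$ are bounded by one, and whose derivatives of order $r$ are $(\alpha-r)$-Hölder with constant one. The model $\mathcal P_\alpha$ consists of all laws satisfying:

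**(C1)** For every $x$, $Q(x,\cdot)$ is concave and 1-Lipschitz on $[0,1]$.

**(C2)** For some $f_{opt}\in\Sigma_\alpha$ and every $x$, $Q(x,\cdot)$ is maximized at $f_{opt}(x)$.

We place no condition on the law of $X$, and $Q$ need only be measurable in $x$. Every member of $\Sigma_\alpha$ extends to an element of the Besov space $B^\alpha_{1,\infty}(\mathbb R^d)$ used by CZK. The regret of a rule $f$ is
$$\mathcal E(f)=E_X\{Q(X,f_{opt}(X))-Q(X,\bar f(X))\},$$
where $\bar f$ is $f$ clipped to $\mathcal I$.

### 2.2 O-learning with an arbitrary kernel

Let $\mathcal H$ be a reproducing kernel Hilbert space of measurable functions. Let $\mathcal F_0$ be a finite-dimensional space of unpenalized measurable functions that contains the constants. On $\mathcal F=\mathcal F_0+\mathcal H$ define
$$J(f)=\lambda\min\{\|h\|_{\mathcal H}^2:f-h\in\mathcal F_0\},\qquad\lambda>0,$$
and write $J(f,g)$ for the associated bilinear form.

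For $0<\phi\le1/4$, let $K_\phi(v)=\phi^{-2}(\phi-|v|)_+$. Up to an additive constant and a rescaling, the criterion of CZK is
$$G(f)=-\frac1n\sum_{i=1}^nR_iK_\phi\{A_i-f(X_i)\}+J(f).\tag{1}$$
We call $(\mathcal F_0,\mathcal H,\lambda,\phi)$ a *specification*. It may depend on $n$, $\alpha$ and $d$, but not on the data.

We minimize (1) over *feasible* rules, meaning those $f\in\mathcal F$ with $f(X_i)\in\mathcal I$ for all $i$. CZK do not impose this constraint. Without it, every constant outside $[-\phi,1+\phi]$ is a local minimizer and our question is trivial.

For $b\in\mathcal I$, put $Q_\phi(x,b)=\int Q(x,a)K_\phi(a-b)\,da$. This function is concave in $b$ and within $\phi$ of $Q$. Its derivative in $b$ is denoted by $Q_\phi'$.

## 3 Computational Algorithm

Given a rule $f^t$, let $\mathcal T_t=\{i:|A_i-f^t(X_i)|\le\phi\}$. In the form implemented by CZK, the DC algorithm takes $f^{t+1}$ to minimize the penalized median regression criterion
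$$S_t(f)=\frac1{n\phi^2}\sum_{i\in\mathcal T_t}R_i\{|A_i-f(X_i)|-\phi\}+J(f),\tag{2}$$
here over feasible rules. We break ties by taking the fitted doses nearest to the current ones. The algorithm stops when $f^t$ is feasible and minimizes $S_t$. Since $S_t\ge G$, with equality at $f^t$, the minima of the $S_t$ decrease strictly until then. There are finitely many sets $\mathcal T_t$, so the algorithm terminates.

CZK recommend starting from a regression of dose on covariates among patients with high rewards. Accordingly, $\hat f_{DC}$ denotes the output when $f^0$ is the affine least squares fit of $A$ on $X$ among patients with $R_i=1$.

A feasible $f$ is a *local minimizer* if $G(f)\le G(g)$ for every feasible $g$ with $\max_i|g(X_i)-f(X_i)|$ sufficiently small. Such an $f$ minimizes its own convex majorant (2). Thus every local minimizer is a point at which the algorithm stops.

Let $\psi(v)=\operatorname{sign}(v)I(|v|\le\phi)$. A *score vector* at $f$ is any $y\in[-1,1]^n$ such that $y_i=R_i\psi\{A_i-f(X_i)\}$ whenever $A_i-f(X_i)\notin\{0,\pm\phi\}$. A feasible $f$ is *stationary* if some score vector satisfies
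$$\frac1{n\phi^2}\sum_{i=1}^ny_i\{g(X_i)-f(X_i)\}\le2J(f,g-f)\quad\text{for all feasible }g.\tag{3}$$
By the optimality condition for (2), every stopping point of the algorithm is stationary.

Let $\mathcal E_{loc}$ and $\mathcal E_{st}$ be the suprema of the regret over local minimizers and over stationary rules. Then $\mathcal E_{loc}\le\mathcal E_{st}$. Our lower and upper bounds hold for inner and outer expectations, respectively, so measurability of these suprema is not needed.

## 4 Theoretical Results

Throughout, $c$ and $C$ are positive constants depending only on $(\alpha,d)$, and $n$ exceeds a threshold depending only on $(\alpha,d)$. Define
$$\nu=\max\{5+\rho/2,\;4+\rho\}.$$

**Theorem 1.** *For every specification there is a law in $\mathcal P_\alpha$, with finitely supported covariates, under which*
$$E\,\mathcal E_{loc}\ge c\,n^{-1/\nu}.$$

A heuristic explains the exponent. Regret $\epsilon$ requires $\phi\lesssim\epsilon$, because of smoothing bias. A mean reward of slope $\epsilon$ pulls the rule toward the optimum with force $\epsilon$, while noise in a group of $n/k$ patients exerts a force of order $\{k/(n\phi^3)\}^{1/2}$. A quadratic penalty weak enough to accommodate $\Sigma_\alpha$ lets about $k=\epsilon^{-\rho/2}$ groups settle separately into wells of the noise. Equating the two forces gives $n\epsilon^{5+\rho/2}\asymp1$. When $\rho>2$, narrower wells created by the corners of the loss dominate.

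To turn this into a proof, we must produce an exact local minimizer when the kernel couples the groups arbitrarily. The next lemma does so using only the diagonal of the coupling matrix. Minimizing a perturbed objective is an idea in the spirit of Ekeland (1974).

**Lemma 1.** *Let $U_1,\dots,U_k$ be continuous on $\mathcal I$. Let $M$ be positive semidefinite with $M\mathbf 1=0$ and $M_{ss}\le\mu$ for all $s$. Fix $0<u\le1/8$ and $\eta>4\mu u^2$, and let $\mathcal Z=\{1/4+2lu:1\le l\le\lfloor1/(8u)\rfloor\}$. Let $\pi_s$ be the fraction of points $z\in\mathcal Z$ with*
$$U_s(z-u)+U_s(z+u)-2U_s(z)\le-\eta.\tag{4}$$
*Then $H(b)=\sum_sU_s(b_s)+b^TMb$ has a local minimizer $b$ on $\mathcal I^k$ such that*
$$\#\{s:b_s\le1/2\}\ge\sum_s\Big(\pi_s-\frac{32u}{\eta}\operatorname{osc}U_s\Big),$$
*where $\operatorname{osc}U_s=\max U_s-\min U_s$.*

*Proof.* Call $z\in\mathcal Z$ *marked* for $s$ if (4) holds. Let $\Gamma_s(t)$ be $\eta/2$ times the number of marked points strictly below $t$. This staircase is lower semicontinuous, so $H(b)+\sum_s\Gamma_s(b_s)$ has a minimizer $b$ on $\mathcal I^k$.

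Suppose that some $b_s$ is marked for $s$. The changes in the perturbed objective from moving $b_s$ by $u$ and by $-u$ then sum to at most $-\eta+2\mu u^2+\eta/2<0$, a contradiction. Hence all the staircases are constant near $b$, and $b$ is a local minimizer of $H$.

Comparison with the constant vector $1/4$ gives $\sum_s\Gamma_s(b_s)\le\sum_s\operatorname{osc}U_s$. If $b_s>1/2$, then $\Gamma_s(b_s)=\eta|\mathcal Z|\pi_s/2\ge\eta\pi_s/(32u)$. Since $\pi_s\le1$ for the other indices, the bound follows. ∎

We next describe a specification that attains the rate of Theorem 1.

- Let $\phi$ be the smallest power of two with $n\phi^\nu\ge2^d\log^8n$.
- Let $l_0$ and $l_1$ be the smallest integers with $2^{l_0d}\ge\phi^{5-\nu}$ and $2^{-l_1\alpha}\le\phi$. Call the $p=2^{l_0d}$ dyadic cubes of side $2^{-l_0}$ *blocks*.
- Let $\mathcal F_0$ consist of the functions that are polynomials of degree at most $r$ on each block.
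- For $l_0<l\le l_1$, each dyadic cube $\Delta$ of side $2^{-l}$ and center $x_\Delta$, and each multi-index $\mathbf m$ with $|\mathbf m|\le r$, form the feature
$$\Big\{l_1\tbinom{r+d}{d}\Big\}^{-1/2}I(x\in\Delta)\{2^l(x-x_\Delta)\}^{\mathbf m}.$$
- Collect the features in a vector $\Phi(x)$, whose Euclidean norm is at most one. Use the kernel $\Phi(x)^T\Phi(x')$ and $\lambda=1/p$.

**Theorem 2.** *For this specification and every law in $\mathcal P_\alpha$,*
$$E\,\mathcal E_{st}\le C\,n^{-1/\nu}\log^4n.$$

A uniform bound on the score over the whole class would give only the exponent $1/(5+\rho)$. The proof instead reveals the doses one binary digit at a time. At each stage, it confines the stationary rules to a set of small entropy determined by the digits already revealed.

Our last result concerns the kernel and the starting value recommended by CZK.

**Theorem 3.** *Let $\mathcal F_0$ be the constants and let the kernel be $\exp(-\|x-x'\|^2/\gamma^2)$.*

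*(a) For all nonrandom $\gamma>0$, $\phi\in(0,1/4]$ and $\lambda\ge n^{-10}$, there is a law in $\mathcal P_\alpha$, with finitely supported covariates, under which*
$$E\,\mathcal E(\hat f_{DC})\ge c\,(n\log^{d+3}n)^{-1/(5+\rho)}.$$

*(b) If $\phi=n^{-1/(5+\rho)}$, $\gamma=\phi^{1/\alpha}$ and $\lambda=\phi^{1+\rho}$, then for every law in $\mathcal P_\alpha$,*
$$E\,\mathcal E_{st}\le C\,n^{-1/(5+\rho)}\log^{(d+1)/2}n.$$

We can now compare with the rate $n^{-1/(4+3\rho)}$ stated by CZK for the global minimizer. When $\alpha>2d$, the computed rule cannot attain it uniformly over $\mathcal P_\alpha$ under any tuning covered by Theorem 3. When $\alpha>5d/2$, no specification guarantees it for all local minimizers. As $\alpha\to\infty$, the exponent for local solutions tends to $1/5$, against $1/4$ in their theorem.

## 5 Discussion

For local solutions, the penalty must do more than control overfitting. It must also be stiff enough at fine scales to keep small groups of patients from settling into separate noise wells. The kernel in Theorem 2 is designed for this, and Theorem 1 shows that no quadratic penalty improves on it by more than logarithms.

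The results have several limits. The lower bounds use discrete covariate laws that depend on $n$ and on the specification. Theorem 1 shows that a poor local minimizer exists, whereas Theorem 3 follows the actual iterates. Neither covers cross-validated tuning, restarts, or a start supplied by an accurate outcome model. The proof of Theorem 2 uses binary rewards to bound the density of the dose given the reward. We have not determined the exact logarithmic factors, or the best exponent for other losses or nonquadratic penalties.

# APPENDIX

## A Proof of Theorem 1

### A.1 Preliminary lemmas

Suppose that $X$ is uniform on $k$ *sites* $x_1,\dots,x_k$, and put $N=n/k$ and $b_s=f(x_s)$. Then $G(f)=k^{-1}\sum_sU_s(b_s)+J(f)$, where
$$U_s(b)=-\frac1N\sum_{i:X_i=x_s}R_iK_\phi(A_i-b),\qquad EU_s(b)=-Q_\phi(x_s,b).$$
Define
$$Z_s=\sup_a\Big|\frac1N\sum_iR_iI(X_i=x_s,A_i\le a)-\int_0^aQ(x_s,t)\,dt\Big|.$$
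Symmetrization with Doob's inequality gives the first bound below, and integration by parts gives the second:
$$EZ_s^2\le16/N,\qquad\sup_{\mathcal I}|U_s-EU_s|\le2Z_s/\phi.\tag{5}$$
The doses are almost surely distinct. Hence, for any score vector, $F_s=(N\phi^2)^{-1}\sum_{i:X_i=x_s}y_i$ satisfies
$$|F_s-Q_\phi'(x_s,b_s)|\le(4Z_s+3/N)/\phi^2.\tag{6}$$

We repeatedly use the nearly flat mean reward
$$Q(x,a)=3/4-\epsilon|a-5/8|,\qquad0<\epsilon\le1/4.\tag{7}$$

**Lemma 2.** *Let $X$ be constant, and take any specification.*

*(a) If $n\phi^4\ge C$, there is a law in $\mathcal P_\alpha$ under which, with probability at least $1/2$, every stationary rule has regret at least $\phi/30$.*

*(b) Suppose that (7) holds, $\phi\le1/16$ and $n\phi^3\epsilon^2\le1/32$. With probability at least $1/4$, some local minimizer has regret at least $\epsilon/16$, and so does the DC output from any starting dose at most $9/16$.*

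*Proof.* (a) Take $Q(a)=3/4-\max\{a-1/2,(1/2-a)/3\}$. For $b\ge1/2-\phi/10$,
$$Q_\phi'(b)\le\frac13-\frac43\cdot\frac{0.9^2}{2}<-\frac15.$$
By (5) and (6), with probability at least $1/2$ every score vector at every such $b$ has a negative sum. Subtracting a small constant from $f$ then violates (3). Thus stationary rules have $b<1/2-\phi/10$.

(b) Put $z=9/16$ and $W=\sum_iR_i\psi(A_i-z)$. If $Q$ is replaced by the constant $Q(z)$ on $[z-\phi,z+\phi]$, then $W$ becomes symmetric. The Kullback–Leibler divergence between the two sample laws is at most $4n\epsilon^2\phi^3$. Pinsker's inequality therefore gives $P(W\le0)\ge1/4$.

On this event, $U_1$ is almost surely linear and nondecreasing near $z$. Its minimizer over $[1/4,z]$ is then a local minimizer, with regret at least $\epsilon/16$.

Now suppose that the current DC dose is $b^t\le z$. The slope at $z$ of $b\mapsto\sum_{i\in\mathcal T_t}R_i|A_i-b|$ is
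$$\text{at least }-W\ \text{ if }b^t\ge z-\phi,\qquad\text{and equal to }\sum_{i\in\mathcal T_t}R_i\ \text{ otherwise}.\tag{8}$$
Indeed, in the first case $[b^t-\phi,b^t+\phi]$ contains $[z-\phi,z]$ and ends at or before $z+\phi$. In the second case it lies below $z$. The slope is nonnegative in both cases, so $b^{t+1}\le z$. ∎

**Lemma 3.** *There is $c_0>0$ with the following property. If $k_0\delta^\rho\le c_0$, there are $k_0$ sites such that, for every subspace $\mathcal L\subset\mathbb R^{k_0}$ of dimension at most $k_0/40$, some $f^*\in\Sigma_\alpha$ satisfies $|f^*(x_s)-1/2|=\delta$ for all $s$ and*
$$k_0^{-1}\sum_s|e_s-f^*(x_s)|\ge\delta/4\quad\text{for all }e\in\mathcal L.$$

*Proof.* Take sites separated by $ck_0^{-1/d}$. If $c_0$ is small, disjoint smooth bumps extend every assignment $1/2+\delta\omega_s$, with $\omega\in\{\pm1\}^{k_0}$, to a member of $\Sigma_\alpha$.

The sets $\{s:e_s>1/2\}$, $e\in\mathcal L$, have VC dimension at most $k_0/40$. By Sauer's lemma there are at most $(40\mathrm e)^{k_0/40}<\mathrm e^{k_0/8}$ of them. By Hoeffding's inequality, a uniformly random $\omega$ is within Hamming distance $k_0/4$ of a given pattern with probability at most $\mathrm e^{-k_0/8}$. Hence some $\omega$ disagrees with every pattern in at least $k_0/4$ places. Each disagreement contributes at least $\delta$. ∎

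### A.2 Choice of scales

Let $\epsilon=c_*n^{-1/\nu}$, with $c_*$ chosen below. If $\phi\ge30\epsilon$, Lemma 2(a) applies to the global minimizer and proves the theorem. So assume $\phi<30\epsilon$.

Set $L=2\times10^4$ and $B=1200L$, and define
$$\delta=\begin{cases}\sqrt\epsilon,&\rho\le2,\\B\epsilon,&\rho>2,\end{cases}\qquad u=\frac{\phi\delta^2}{4\epsilon},\qquad\mu=\frac{400\epsilon}{\delta^2},\qquad N_*=\frac{u}{L^2\epsilon^2\phi^4}.$$
For large $n$ we have $\delta\ge B\epsilon$ and $u\le\phi/4$. If $n<N_*$, then $n\phi^3\epsilon^2\le1/32$ and Lemma 2(b) proves the theorem.

Otherwise, put $k=\lceil n/N_*\rceil$ and $k_0=80k$, so that $N=n/k\in[N_*/2,N_*]$. Then
$$k_0\delta^\rho\le Cn\epsilon^6\delta^{\rho-2}\le Cc_*^\nu.$$
Fix $c_*$ small enough for Lemma 3 to apply, and take the $k_0$ sites it provides.

We also have $(\phi\sqrt N)^{-1}\le16L\epsilon^2/\delta\le16L\epsilon/B$. By (5), whether $X$ is uniform on $k$ or on $k_0$ sites,
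$$E\sup_{\mathcal I}|U_s-EU_s|\le\epsilon.\tag{9}$$
Since $N\ge\epsilon^{-2}$, in either case all sites are observed with probability $1-o(1)$.

### A.3 A dichotomy for the penalty

Let $V$ be the space of vectors $(f(x_s))_{s\le k_0}$ with $f\in\mathcal F$. Let $J_0(b)$ be the least penalty of a rule with values $b$. Give $V$ the Hilbert norm
$$\|b\|_*^2=J_0(b)+\epsilon k_0^{-1}\sum_sb_s^2,$$
and let $e_s\in V$ represent the functional $b\mapsto b_s$. We claim that one of the following holds.

**(I)** There is a set $S$ of $k$ sites such that, for each $s\in S$, some rule with penalty at most $\mu/k$ equals one at $x_s$ and zero at the other sites of $S$.

**(II)** There is a subspace $\mathcal L$ of dimension at most $2k$ such that every $b\in V$ has some $e\in\mathcal L$ with $k_0^{-1}\|b-e\|_2^2\le\|b\|_*^2/\mu$.

We use a maximal volume argument (see Goreinov and Tyrtyshnikov, 2001). If $\dim V<k$, then (II) is immediate. Otherwise, choose $S$ of size $k$ to maximize the volume spanned by $\{e_s:s\in S\}$. Let $\varrho_s$ be the distance from $e_s$ to $\mathcal L_s=\operatorname{span}\{e_t:t\in S\setminus\{s\}\}$. The least norm of a vector that equals one at $s$ and zero on $S\setminus\{s\}$ is $1/\varrho_s$. Thus (I) holds if $\varrho_s^2\ge k/\mu$ for all $s\in S$.

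Suppose instead that $\varrho_s^2<k/\mu$ for some $s$. By maximality, every $e_t$ is within $\varrho_s$ of $\mathcal L_s$. The quadratic form $k_0^{-1}\sum_tb_t^2$ therefore has trace less than $k/\mu$ on $\mathcal L_s^\perp$. Fewer than $k$ of its eigenvalues exceed $1/\mu$, and adjoining their eigenvectors to $\mathcal L_s$ gives (II).

### A.4 Completion of the proof

*Case (II).* Take $f^*$ from Lemma 3. Let $X$ be uniform on all $k_0$ sites, and put
$$Q(x,a)=3/4-(\epsilon/\delta)|a-f^*(x)|.$$
At each site, $Q_\phi$ exceeds its value at $1/2$ by at most $\epsilon$. Comparing a global minimizer $b$ with the constant rule $1/2$ gives
$$J_0(b)\le\epsilon+2k_0^{-1}\sum_s\sup_{\mathcal I}|U_s-EU_s|.$$
By (9) and Markov's inequality, $\|b\|_*^2\le6\epsilon$ with probability at least $1/2-o(1)$. On that event, $b$ is within mean absolute distance $(6\epsilon/\mu)^{1/2}\le\delta/8$ of $\mathcal L$. Its mean absolute distance from $f^*$ is then at least $\delta/8$, so its regret is at least $\epsilon/8$.

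*Case (I).* Let $X$ be uniform on $S$ and use (7). Define $M$ by
$$b^TMb=k\min\{J(f):f(x_s)=b_s\text{ for }s\in S\}.$$
Then $M\mathbf 1=0$ and $M_{ss}\le\mu$. When all sites are observed, the least-penalty interpolant of a local minimizer of $H$ is a local minimizer of $G$. We apply Lemma 1 with $\eta=L\epsilon u$, which is allowed because $4\mu u^2=400\phi u<\eta$.

With $\Lambda(v)=(u-|v|)_+$, the left side of (4) equals
$$\frac1{N\phi^2}\sum_{i=1}^nI(X_i=x_s)R_i\{2\Lambda(A_i-z)-\Lambda(A_i-z-\phi)-\Lambda(A_i-z+\phi)\}.$$
Its mean is zero, because $Q$ is affine on $[z-\phi-u,z+\phi+u]$. The three tents have disjoint supports and $Q\ge1/2$, so its variance is at least $2u^3/(N\phi^4)\ge\eta^2$.

Each summand is at most $2u/(N\phi^2)$ in absolute value, and $Nu\ge c\phi^{-2}\to\infty$. The Berry–Esseen theorem therefore gives $E\pi_s\ge0.15$ for large $n$. By (9), $E\operatorname{osc}U_s\le3\epsilon$.

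Lemma 1 now supplies a local minimizer for which the expected fraction of sites with $b_s\le1/2$ is at least $0.15-96/L-o(1)$. Each such site has regret at least $\epsilon/8$. ∎

## B Proof of Theorem 2

We write $\ell=\log n$, use $|\cdot|_2$ and $|\cdot|_\infty$ for the usual vector norms, and let $\mathcal N(\cdot,\eta)$ denote covering numbers in $|\cdot|_\infty$. "With high probability" means with probability at least $1-n^{-3}$, conditionally on the covariates.

### B.1 Reduction to one block

Let $\bar Y(b)$ have coordinates $E\{R_i\psi(A_i-b_i)\mid X_i\}=\phi^2Q_\phi'(X_i,b_i)$. By (C1), the $i$th coordinate is nonincreasing in $b_i$.

Let $f$ be stationary, with fitted vector $b$ and score vector $y$. Let $f_0$ be feasible, with fitted vector $b^0$. Concavity of $Q_\phi$, condition (3) and the inequality $2J(f,f_0-f)\le J(f_0)$ give
$$\frac1n\sum_i\{Q(X_i,f_{opt}(X_i))-Q(X_i,b_i)\}\le2\phi+\|f_0-f_{opt}\|_\infty+J(f_0)+\frac{\{y-\bar Y(b)\}\cdot(b-b^0)}{n\phi^2}.\tag{10}$$
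The supremum over $f\in\mathcal F$ of the difference between $\mathcal E(f)$ and its empirical version has expectation at most $C(\dim\mathcal F/n)^{1/2}$. This follows from symmetrization, contraction and the VC bound for a clipped linear class. Here $\dim\mathcal F\le C\phi^{-\rho}$, so this term is $O(\phi)$.

Let $t_l$ be the piecewise Taylor polynomial of $f_{opt}$, of degree $r$, on the dyadic cubes of side $2^{-l}$. Then $\|t_l-f_{opt}\|_\infty\le C2^{-l\alpha}$. Take $f_0$ to be $t_{l_1}$, shrunk toward $1/2$ by a factor $1-C\phi$ so that its values lie in $\mathcal I$. Expanding the differences $t_l-t_{l-1}$ in the features gives
$$\|f_0-f_{opt}\|_\infty\le C\phi,\qquad J(f_0)\le\frac{C\ell}{p}\sum_{l_0<l\le l_1}2^{l(d-2\alpha)}\le C\phi\ell^2.$$
For the last inequality, the largest summand is at most $Cp^{1-2/\rho}$ if $\rho\le2$ and at most $C\phi^{2-\rho}$ if $\rho>2$. Both are $O(p\phi)$.

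It remains to bound the last term of (10). Put $N=n/p$, so that $N\phi^5\ge\ell^8$. The problem separates over blocks. Fix a block containing $m$ observations, restrict all vectors to it, and put $\kappa=1+m/N$. We will prove that, outside an event of probability $C\ell^2n^{-3}$, every stationary pair $(b,y)$ satisfies
$$|\{y-\bar Y(b)\}\cdot(b-b^0)|\le\kappa N\phi^3.\tag{11}$$
The numbers $\kappa N$ sum to $2n$ over blocks, so (10) and (11) imply the theorem.

Let $\Phi$ now denote the feature matrix of the block, whose rows have norm at most one. The fitted vectors form a space $V$ of dimension at most $C2^{(l_1-l_0)d}\le C/\phi$. Write each $b\in V$ as $q(b)+\Phi\beta(b)$, where $q(b)$ is a vector of polynomial values and $\beta(b)$ has least norm. Both maps are linear. Put $\mathcal C=V\cap\mathcal I^m$.

By (3), a stationary rule has the least penalty among rules with its fitted values. Condition (3) therefore becomes
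$$y\cdot(b'-b)\le2N\phi^2\,\beta(b)\cdot\beta(b'-b)\quad\text{for all }b'\in\mathcal C.\tag{12}$$
Taking $b'$ to be the constant $1/2$ shows that $|\beta(b)|_2\le n$.

Write $\phi=2^{-T}$. For integers $0\le k\le T$, define a norm on $V$ and its dual by
$$\|w\|_k=\max\{|\beta(w)|_2,\ |w|_\infty,\ (2^k/N)^{1/2}|w|_2\},\qquad\|z\|_k^*=\sup_{\|w\|_k\le1}z\cdot w.$$
The dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986) states that the Euclidean unit ball is covered by $\exp\{C(E\|g\|)^2/\eta^2\}$ balls of radius $\eta$ in any seminorm $\|\cdot\|$, where $g$ is standard Gaussian. Apply it to $\beta\mapsto|\Phi\beta|_\infty$, and cover the polynomial part, whose dimension is bounded, by volume. This yields
$$\log\mathcal N(\{w:\|w\|_k\le t\},\eta)\le C\ell t^2/\eta^2.\tag{13}$$

### B.2 Revealing the doses one digit at a time

For $-T\le j\le T$, put
$$u_j=\phi2^{-j},\qquad j^+=\max(j,0),\qquad\tau_j=\min(\phi,u_j)=\phi2^{-j^+}.$$
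Let $\mathcal G_j$ be generated by the rewards and by the dyadic intervals of length $u_j$ that contain the doses. Let $\mathcal G_{-T-1}$ be trivial. Let $Y_j(b)$ have coordinates $E\{R_i\psi(A_i-b_i)\mid\mathcal G_j\}$, so that $Y_{-T-1}=\bar Y$. Set $\xi_j=Y_j-Y_{j-1}$. Given $\mathcal G_{j-1}$, the coordinates of $\xi_j$ are independent centered random functions.

Given $R_i=1$ and its dyadic interval, $A_i$ has density proportional to $Q(X_i,\cdot)$ on that interval. A nonnegative concave function is at most twice its average, so this density is at most $2/u_j$. Consequently, each coordinate of $Y_j$ and of $\xi_j$ is bounded by $C\tau_j/u_j$ and is $C/u_j$-Lipschitz.

Let $\mathcal S_j(b)$ be the set of $i$ whose closed dyadic interval at level $j-1$ contains one of $b_i$, $b_i\pm\phi$. For $j=-T$, include all $i$. This set is $\mathcal G_{j-1}$-measurable, and $\xi_j(b)$ vanishes outside it.

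**Lemma 4.** *Put $D=\ell/\phi$. With high probability, for all $j$, $k$, $b\in\mathcal C$, $v\in V$ and score vectors $y$ at $b$,*
$$\sum_{i\in\mathcal S_j(b)}v_i^2\le CNu_j\min\{2^{-k}\|v\|_k^2,\ \kappa|v|_\infty^2\},\tag{14}$$
$$|\{y-Y_T(b)\}\cdot v|\le C(\phi\sqrt D\,|v|_2+D|v|_\infty).\tag{15}$$

*Proof.* By homogeneity, assume $|v|_\infty=1$. The ranges of $b$ and $v$ have $n^{-3}$-nets of size $\mathrm e^{CD}$. Replacing $v$ by a net point changes the sums by $O(n^{-2})$. Let $\tilde b$ be the net point nearest to $b$. Let $\chi_i(u)$ indicate that $A_i-\tilde b_i$ is within $u$ of $\{0,\pm\phi\}$, so that $E\chi_i(u)\le6u$.

If $i\in\mathcal S_j(b)$, then $\chi_i(3u_j)=1$. Bernstein's inequality and a union bound show that the left side of (14) is at most $C(u_j|v|_2^2+D)$. Since $D\le N\phi^3\le Nu_j2^{-k}$, this proves (14).

The variables $R_i\psi(A_i-\tilde b_i)-Y_T(\tilde b)_i$ are independent, centered and bounded by two. They vanish unless $\chi_i(\phi^2)=1$. Bernstein's inequality gives (15) on the net. Passing from $\tilde b$ to $b$ changes each coordinate of $Y_T$ by at most $C\phi^{-2}n^{-3}$. It changes the score only where $\chi_i(n^{-3})=1$, and Bernstein's inequality bounds the number of these indices by $CD$, uniformly over the net. ∎

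Put $\sigma_j=(N\tau_j)^{1/2}$. Since $N\phi^5\ge\ell^8$,
$$\ell^2\sigma_j\le\ell^{-2}N\phi^32^{-j^+/2}.\tag{16}$$

**Lemma 5.** *Fix $j$, a number $h\ge1$ and a $\mathcal G_{j-1}$-measurable set $\mathcal B\subset\mathcal C$. With high probability, the following implication holds. If (14) holds at level $j$ and*
$$\log\mathcal N(\mathcal B,\eta\tau_j)\le h^2\ell/\eta^2\quad\text{for }0<\eta\le1,\tag{17}$$
*then for all $k$ and all $b\in\mathcal B$:*

*(a) $\|\xi_j(b)\|_k^*\le C\ell^2\sigma_j(\sqrt\kappa+h2^{-k/2})$.*

*(b) $\{\xi_j(b)-\xi_j(b')\}\cdot(b-b')\le C\ell^2\sigma_j2^{-k/2}\,t\,(h+t/\tau_j)$ for all $b'\in\mathcal C$ with $t=\|b-b'\|_k\in[n^{-1},n^2]$.*

*(c) $|\xi_j(b)\cdot(b-b^0)|\le C\ell^2\sigma_j\sqrt\kappa\,h$.*

*Proof.* Both hypotheses are $\mathcal G_{j-1}$-measurable, so we condition on $\mathcal G_{j-1}$ and assume them. We use Dudley's inequality in its tail form (Vershynin, 2018, Theorem 8.1.6). For a process with sub-Gaussian increments, it bounds the oscillation, with probability at least $1-2\mathrm e^{-x^2}$, by $C$ times the sum of the entropy integral and $x$ times the diameter. We take $x=C\sqrt\ell$.

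For $b,\tilde b\in\mathcal B$ and $v,\tilde v$ in the unit ball of $\|\cdot\|_k$, put
$$d_1=\min(1,|b-\tilde b|_\infty/\tau_j),\qquad d_2=|v-\tilde v|_\infty.$$
By (17) and (13), the entropy integrals for $d_1$ and $d_2$ are at most $Ch\ell^{3/2}$ and $C\ell^{3/2}$. Radii below $1/n$ are handled by the volume bound in $V$. The entropy integral for a weighted sum of these metrics is at most $C$ times the same weighted sum of integrals. We obtain sub-Gaussian scales from Hoeffding's inequality, (14), and the bounds on the coordinates of $\xi_j$.

For (a), the increment of $\xi_j(b)\cdot v$ is
$$\{\xi_j(b)-\xi_j(\tilde b)\}\cdot v+\xi_j(\tilde b)\cdot(v-\tilde v).$$
Its scale is at most $C\sigma_j(2^{-k/2}d_1+\sqrt\kappa\,d_2)$.

For (b), fix a dyadic $t$ and consider $\{\xi_j(b)-\xi_j(b-tv)\}\cdot v$ on the pairs with $b-tv\in\mathcal C$. Its increment is
$$\{\xi_j(b)-\xi_j(\tilde b)\}\cdot v-\{\xi_j(b-tv)-\xi_j(\tilde b-t\tilde v)\}\cdot v+\{\xi_j(\tilde b)-\xi_j(\tilde b-t\tilde v)\}\cdot(v-\tilde v).$$
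The $i$th summand of the last term is at most $Ct|\tilde v_i|d_2/u_j$ in absolute value, and it vanishes outside $\mathcal S_j(\tilde b)\cup\mathcal S_j(\tilde b-t\tilde v)$. The first bound in (14) thus applies to all three terms. The scale is at most $C\sigma_j2^{-k/2}(d_1+td_2/\tau_j)$. The processes in (a) and (b) both vanish at $v=0$.

For (c), the increments have scale at most $C\sigma_j\sqrt\kappa\,d_1$, and each single value has scale at most $C\sigma_j\sqrt\kappa$.

Dudley's inequality and a union bound over $k$ and dyadic $t$ complete the proof. ∎

### B.3 The entropy of nearly stationary rules

Put $\tilde Y_0=\bar Y$, and $\tilde Y_k=Y_{k-1}$ for $1\le k\le T$. Let $\theta$ range over the numbers $2^i\sqrt\kappa\le n$ with integer $i\ge0$.

Define $\mathcal B_k(\theta)$ as the set of $b\in\mathcal C$ with $|\beta(b)|_2\le n$ that have the following property. For each $0\le k'\le k$, inequality (12) holds with $y$ replaced by $\tilde Y_{k'}(b)+z$, for some $z$ satisfying
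$$\|z\|_{k'}^*\le\theta N\phi^32^{-k'/2}.$$
These sets decrease in $k$, and $\mathcal B_{j^+}(\theta)$ is $\mathcal G_{j-1}$-measurable.

Apply Lemma 5 to each $\mathcal B_{j^+}(\theta)$ with $h=C_0\theta2^{j^+/2}$, where $C_0$ is specified below. We work on the event where Lemma 4 and all $O(\ell^2)$ of these implications hold.

We claim that (17) holds for every one of these sets. It suffices to treat $j=k\ge0$, and we use induction on $k$.

Let $\Pi$ project onto the eigenvectors of $\Phi^T\Phi$ with eigenvalues above $N2^{-k}$. The trace of $\Phi^T\Phi$ is at most $m$, so $\Pi$ has rank at most $\kappa2^k$. Partition $\mathcal B_k(\theta)$ into at most $\exp(C\kappa2^k\ell)$ cells, within each of which $q(b)$ varies by at most $n^{-2}$ in $|\cdot|_\infty$ and $\Pi\beta(b)$ varies by at most $n^{-2}$ in $|\cdot|_2$.

Take $b,b'$ in one cell, and put $w=b-b'$ and $t=\|w\|_k$. The choice of $\Pi$ gives
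$$t\le|\beta(w)|_2+n^{-1}.$$
Suppose that $t\ge8\theta\phi2^{-k/2}$. Then $t\in[2n^{-1},n^2]$ and $|\beta(w)|_2\ge t/2$. Adding the two versions of (12) for $b$ and $b'$ yields
$$\tfrac12N\phi^2t^2\le2\theta N\phi^32^{-k/2}t+\{\tilde Y_k(b)-\tilde Y_k(b')\}\cdot w.$$

By monotonicity, $\{\bar Y(b)-\bar Y(b')\}\cdot w\le0$. For $k=0$ this disposes of the last term. For $k\ge1$, we have $\tilde Y_k=\bar Y+\sum_{j<k}\xi_j$, and the induction hypothesis lets us apply Lemma 5(b) to each $\xi_j$. By (16), these $O(\ell)$ terms contribute at most
$$\frac C\ell\big(\theta N\phi^32^{-k/2}t+N\phi^2t^2\big).$$
Dividing by $N\phi^2t^2$ gives $1/2\le1/4+C/\ell$, which is false for large $n$.

Each cell therefore has $\|\cdot\|_k$-diameter at most $8\theta\phi2^{-k/2}$. By (13), for $0<\eta\le1$,
$$\log\mathcal N(\mathcal B_k(\theta),\eta\tau_k)\le C\kappa2^k\ell+C\theta^22^k\ell/\eta^2\le C_0^2\theta^22^k\ell/\eta^2.$$
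Here $C_0$ depends only on the constants in the cell count and in (13). In particular, it does not depend on $k$ or on the constants in Lemma 5. This closes the induction.

### B.4 Completion of the proof

For a stationary pair $(b,y)$, define
$$\Theta=\max_{0\le k\le T}\frac{2^{k/2}\|y-\tilde Y_k(b)\|_k^*}{N\phi^3}.$$
Trivially $\Theta\le n/2$, so $\Theta$ is at most the largest value of $\theta$ in our grid.

Whenever $\Theta\le\theta$, the vector $b$ belongs to every $\mathcal B_k(\theta)$. Now
$$y-\tilde Y_k(b)=\{y-Y_T(b)\}+\sum_{j:\,j^+\ge k}\xi_j(b).$$
By (15), the first term has $\|\cdot\|_k^*$-norm at most $C(N\phi\ell)^{1/2}2^{-k/2}$. By Lemma 5(a) and (16), each remaining term has norm at most $C\ell^{-2}\theta N\phi^32^{-k/2}$. Hence $\Theta\le C\theta/\ell\le\theta/2$. Descending through the grid gives $\Theta\le\sqrt\kappa$.

We may therefore apply Lemma 5(c) with $\theta=\sqrt\kappa$ at every level. Together with (15), this gives
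$$|\{y-\bar Y(b)\}\cdot(b-b^0)|\le C\kappa N\phi^3/\ell+C(\kappa N\phi\ell)^{1/2}\le\kappa N\phi^3,$$
which is (11). ∎

## C Proof of Theorem 3

We first record an approximation property. Suppose that $\lambda\ge n^{-10}$ and $\phi^{-2}\le n$. Taking $g\equiv1/2$ in (3) gives $J(f)\le n$. A stationary rule is thus a constant plus some $h$ with $\|h\|_{\mathcal H}\le n^6$.

By the reproducing property, the $m$th derivative of $h$ in any unit direction is at most
$$\|h\|_{\mathcal H}\,\gamma^{-m}\{(2m)!/m!\}^{1/2}\le\|h\|_{\mathcal H}(2/\gamma)^m\sqrt{m!}.$$
Take Taylor expansions of order $\lceil20\log_2n\rceil$ on cubes of diameter at most $\gamma/4$. They show that all stationary rules lie within $n^{-14}$, in supremum norm, of a fixed linear space of dimension
$$D_\gamma\le C(1+1/\gamma)^d\log^dn.\tag{18}$$

### C.1 The lower bound

Put $\epsilon=(n\log^{d+3}n)^{-1/(5+\rho)}$ and $z=9/16$. Call patient $i$ a *responder* if $R_i=1$.

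Under (7), given the covariates and rewards, the responders' doses are independent with common mean $1/2+O(\epsilon)$. At a site with $m$ responders, the least squares fit has that mean and variance at most $1/m$. Thus, whenever $n/k\to\infty$, each site satisfies
$$P\{f^0(x_s)\in[1/4,z]\}=1-o(1).\tag{19}$$

If $\phi\ge30\epsilon$, use Lemma 2(a). If $\phi<30\epsilon$ and $n\phi^3\epsilon^2\le1/32$, use Lemma 2(b) and (19). Otherwise, put
$$k=\lceil32n\phi^3\epsilon^2\rceil,\qquad N=n/k,\qquad k'=2k\lceil\log^2n\rceil.$$
Then $N\phi^3\epsilon^2\in[1/64,1/32]$, $k\le Cn\epsilon^5$ and $\phi^{-2}\le n$. In each construction below, all sites are observed with probability $1-o(1)$. Let $c_1$ be a small constant depending only on $d$.

*Case 1: $\gamma>c_1k'^{-1/d}$.* By (18),
$$D_\gamma\epsilon^\rho\le Cn\epsilon^{5+\rho}\log^{d+2}n=o(1).$$
Apply Lemma 3 with $k_0=40D_\gamma$ and $\delta=\epsilon$. Let $X$ be uniform on its sites and put $Q(x,a)=3/4-|a-f^*(x)|$. When all sites are observed, every stationary rule has regret at least $\epsilon/4-n^{-14}$.

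In the remaining cases, $\gamma\le c_1k'^{-1/d}$. Choose sites from a lattice whose spacing is a large constant multiple of $\gamma$, so that the off-diagonal row sums of their Gram matrix $\mathbf K$ are at most $1/2$. For small $c_1$, this lattice has at least $k'/2$ points with first coordinate at most $1/3$, and at least $k'/2$ with first coordinate at least $2/3$. The least penalty for values $b$ at the sites is
$$\lambda\min_a(b-a\mathbf 1)^T\mathbf K^{-1}(b-a\mathbf 1).\tag{20}$$

*Case 2: $\gamma\le c_1k'^{-1/d}$ and $\lambda k>\epsilon$.* Let $X$ be uniform on $k'/2$ sites from each of these two groups. Let $f_{opt}$ be $3/8$ plus one quarter of the first coordinate, and put $Q(x,a)=3/4-\epsilon|a-f_{opt}(x)|$.

Apply Bernstein's inequality on a fine grid of dose intervals. With probability $1-o(1)$, the number of responders at every site and in every interval of length $\phi$ is within $C(n\phi\log n/k')^{1/2}$ of its mean. Hence every score vector satisfies
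$$|F_s|\le\epsilon+C\{k'\log n/(n\phi^3)\}^{1/2}\le C\epsilon\log^{3/2}n.$$
Taking $g\equiv1/2$ in (3) gives $J(f)\le C\epsilon\log^{3/2}n$ for every stationary $f$.

On the other hand, (20) is at least $\frac23\lambda k'$ times the variance of $b_s$ across sites, and $\lambda k'\ge\epsilon\log^2n$. That variance is therefore $o(1)$. The optimal doses in the two groups differ by at least $1/12$, so the regret is at least $c\epsilon$.

*Case 3: $\gamma\le c_1k'^{-1/d}$ and $\lambda k\le\epsilon$.* Let $X$ be uniform on $k$ lattice sites and use (7). By (20), $k$ times the least penalty is $b^TMb$, where
$$M=\lambda k\Big\{\mathbf K^{-1}-\frac{\mathbf K^{-1}\mathbf 1\mathbf 1^T\mathbf K^{-1}}{\mathbf 1^T\mathbf K^{-1}\mathbf 1}\Big\}.$$
The absolute row sums of $\mathbf K^{-1}$ are at most two, and $\mathbf 1^T\mathbf K^{-1}\mathbf 1\ge2k/3$. Thus $M$ has absolute row sums at most $8\lambda k$. Since $M\mathbf 1=0$,
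$$|2(Mb)_s|\le4\epsilon\quad\text{for all }b\in\mathcal I^k.\tag{21}$$

Fix a site $s$ and put $W_s=\sum_{i:X_i=x_s}R_i\psi(A_i-z)$. Its mean is $N\epsilon\phi^2\le\sqrt{N\phi}/5$, and its variance is at least $N\phi$. The Berry–Esseen theorem gives $P(W_s\le-\sqrt{N\phi})\ge0.1$ for large $n$.

Since $N\phi^2\to\infty$, (5) shows that, with probability $1-o(1)$, every interval $[b-\phi,b+\phi]$ with $b\in\mathcal I$ contains the doses of at least $\sqrt{N\phi}$ responders at this site.

Suppose that these two events and the event in (19) all occur. If $b_s^t\in[1/4,z]$, then by (8) the site's loss term in $kS_t$ has slope at least
$$\sqrt{N\phi}/(N\phi^2)\ge5\epsilon$$
everywhere to the right of $z$. By (21), $kS_t$ is strictly increasing in $b_s$ there, whatever the other coordinates are. Hence $b_s^{t+1}\le z$.

By induction, the output has regret at least $\epsilon/16$ at site $s$, with probability at least $0.1-o(1)$. Averaging over sites proves part (a).

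### C.2 The upper bound

For small $\gamma$, every $f_{opt}\in\Sigma_\alpha$ has an approximant $h\in\mathcal H$ with
$$\|h-f_{opt}\|_\infty\le C\gamma^\alpha,\qquad\|h\|_{\mathcal H}^2\le C\gamma^{-d}.$$
This is Lemma 4.3 of van der Vaart and van Zanten (2009), whose proof gives constants that are uniform over a Hölder ball. Shrinking $h$ toward $1/2$ by a factor $1-C\phi$ gives a feasible $f_0$ with $\|f_0-f_{opt}\|_\infty+J(f_0)\le C\phi$.

By (18), given the covariates, the fitted vectors of stationary rules lie in a fixed set with an $n^{-3}$-net of size $\exp(CD_\gamma\log n)$. Here $D_\gamma\le C\phi^{-\rho}\log^dn$. Each variable $R_i\psi(A_i-b_i)$ is bounded by one and has variance at most $2\phi$. The net argument used for (15) therefore bounds the last term of (10), with high probability, by
$$\frac{C\{(n\phi D_\gamma\log n)^{1/2}+D_\gamma\log n\}}{n\phi^2}\le C\phi\log^{(d+1)/2}n.$$
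Passing from empirical to population regret costs at most $C(D_\gamma/n)^{1/2}+2n^{-14}=O(\phi)$. This proves part (b). ∎
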